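# Optimal almost sure rates of convergence to Nash equilibrium in variationally stable games with noisy first-order feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast uncoupled players can reach a variationally stable equilibrium when their payoff gradients are observed in Brownian noise. Mertikopoulos and Staudigl bounded the mean equilibrium gap of dual averaging by $\mathcal O(t^{-1/2})$. Under the same assumptions on the game and the feedback, we show that a multiscale form of dual averaging, with no parameter to tune, achieves $o(t^{-1/2})$ in every such game. If the gap grows like the distance to equilibrium raised to an unknown power $\gamma>2$, the almost sure rate is $(\log\log t/t)^{\gamma/(2\gamma-2)}$; for $\gamma=2$ it is $\log t/t$. No policy can improve these orders, logarithms included. The time-averaged action also converges at the optimal rate, and actual play is within a factor $\log t\log\log t$ of it. Monotonicity is not assumed.**

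## I. Introduction

Consider agents who adjust their actions in real time, each observing only a noisy version of their own payoff gradient. A natural policy for them is Nesterov's dual averaging [2]. Mertikopoulos and Staudigl [1, Theorem 2] analyzed it in games with a variationally stable equilibrium. They showed that a vanishing sensitivity parameter drives the time-averaged equilibrium gap to zero, and the best rate that their bound provides is $\mathcal O(t^{-1/2})$.

This bound is the same for all games. Yet an equilibrium that attracts strongly should be easier to learn than one surrounded by nearly flat payoffs. The difficulty is that the strength of attraction is a property of the whole game, which no player observes. We therefore ask: *is there a single uncoupled no-regret policy that converges as fast as the stability of the equilibrium allows, without being told what that stability is?*

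### A. Outline of results

Section II quantifies variational stability by a *stability profile*, which every stable equilibrium possesses. Section III shows that retuning the dynamics of [1] gives only a limited gain. In a one-dimensional quadratic problem, no sensitivity schedule achieves a mean gap below order $t^{-2/3}$.

In Section IV, each player runs dual averaging at several sensitivities and combines the outputs. Our main result, Theorem 1, gives the rates of these dynamics for every profile at once. Theorem 2 gives lower bounds against all policies. The table summarizes the outcome, with $\gamma$ the growth exponent of the gap. All rows but the first are almost sure statements.

| Quantity | Bound in [1] | This paper | Optimal? |
|---|---|---|---|
| Mean gap, any stable game | $\mathcal O(t^{-1/2})$ | $o(t^{-1/2})$ | yes |
| Average gap, $\gamma>2$ | $\widetilde{\mathcal O}(t^{-1/2})$ | $\mathcal O\big((\log\log t/t)^{\gamma/(2\gamma-2)}\big)$ | yes |
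| Average gap, $\gamma=2$ | $\widetilde{\mathcal O}(t^{-1/2})$ | $\mathcal O(\log t/t)$ | yes |
| Distance of average play, $\gamma\ge2$ | $\widetilde{\mathcal O}(t^{-1/(2\gamma)})$ | $\mathcal O\big((\log\log t/t)^{1/(2\gamma-2)}\big)$ | yes |
| Distance of actual play, $\gamma\ge2$ | none | $\widetilde{\mathcal O}(t^{-1/(2\gamma-2)})$ | up to logarithms |

### B. Related work

Variational stability was introduced in [3]. In continuous time, the analysis of [1] was followed by large deviation bounds for monotone problems [4], recurrence and concentration results for strongly monotone games [5], and a treatment of heavy-tailed noise [6]. In discrete time, Vankov, Nedić and Sankar [7] prove almost sure convergence under a growth condition with any exponent, with rates for $\gamma\le2$. For strongly monotone games with unknown modulus, Jordan, Lin and Zhou [8] obtain a mean squared distance $\mathcal O(\log^3t/t)$ at a horizon fixed in advance. Our bound on the squared distance in that case is $\mathcal O((\log\log t)^4/t)$, almost surely, although we require lighter noise tails.

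The closest results concern a single optimizer, for whom the exponent $\gamma/(2\gamma-2)$ is the known minimax exponent [9, 10]. MetaGrad [11] adapts to it, with rate $(n\log t/t)^{\gamma/(2\gamma-2)}$ in dimension $n$ [12]. Gaillard and Wintenberger [13] reduce $\log t$ to $\log\log t$ for i.i.d. convex losses on the $\ell_1$-ball, with a constant that grows with the support of the minimizer. Hinder and Jiang [14] obtain an asymptotic $o(t^{-1/2})$ rate for stochastic minimization.

Our dynamics use ideas from this literature. The tilted average and the quadratic correction come from MetaGrad, in the isotropic form of [15]. The linear weight update is that of [16]. Restarting around the previous average appears in [9, 13]. The iterated logarithm in our lower bound is related to Farrell's bound for sequential tests [17]; almost sure lower bounds specific to stochastic gradient descent appear in [18].

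To our knowledge, three things are new: the sharp, dimension-free almost sure rates for uncoupled play in non-monotone games, the control of actual play under such an aggregation scheme, and the matching almost sure lower bound for arbitrary policies.

## II. Preliminaries

Each player $i\in\{1,\dots,N\}$ chooses an action in a compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$. Norms are Euclidean, $D$ is the diameter of $\mathcal X=\prod_i\mathcal X_i$, and $\Pi_i$ is the projection onto $\mathcal X_i$. The payoffs $u_i$ have Lipschitz individual gradients $v_i=\nabla_{x_i}u_i$, and $v=(v_i)_i$. A state $x^*$ is *variationally stable* if its *equilibrium gap* satisfies

$$\epsilon(x):=\langle v(x),x^*-x\rangle>0\qquad\text{for all }x\in\mathcal X\setminus\{x^*\}.\tag{VS}$$

Such a state is the unique Nash equilibrium of the game [3]. We assume (VS) throughout.

**Definition 1.** A *stability profile* is a continuous nondecreasing function $m\colon(0,\infty)\to(0,1]$ such that

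$$\epsilon(x)\ge m(\|x-x^*\|)\,\|x-x^*\|^2\qquad\text{for all }x\ne x^*.\tag{1}$$

A profile always exists. Let $m_0(\rho)$ be the smaller of $1$ and the infimum of $\epsilon(x)/\|x-x^*\|^2$ over $\|x-x^*\|\ge\rho$. This function is nondecreasing, and positive by compactness. We may then take $m(\rho)=\rho^{-1}\int_0^\rho m_0$.

For $t\ge16$, define the *noise level* $\delta(t)$ and the *critical radius* $r(t)$ by

$$\delta(t)=\sqrt{\frac{\log\log t}{t}},\qquad r(t)\,m(r(t))=\delta(t).\tag{2}$$

Both decrease to $0$. Since $m$ is nondecreasing,

$$\delta(t)\le a\rho\,m(\rho)\ \text{ with }a\ge1\quad\Longrightarrow\quad r(t)\le a\rho.\tag{3}$$

In particular, doubling $t$ changes $\delta(t)$ and $r(t)$ by at most a factor $\sqrt2$.

**Example 1** (Polynomial growth). Suppose that

$$\epsilon(x)\ge B\|x-x^*\|^\gamma\qquad\text{for some }B>0,\ \gamma\ge2.\tag{4}$$

Then $m(\rho)=\min\{1,B\rho^{\gamma-2}\}$ is a profile, and $r(t)$ is of order $\delta(t)^{1/(\gamma-1)}$. Growth with an exponent below $2$ implies (4) with $\gamma=2$, because $\mathcal X$ is bounded. If $\mathcal X$ and $v$ are semialgebraic, then (VS) implies (4) for some $\gamma$, by Łojasiewicz's inequality [19].

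The feedback model is that of [1]. When the players follow the trajectory $X(t)$, player $i$ observes only the component $Y_i$ of

$$dY=v(X)\,dt+dZ,\qquad dZ=\sigma(X,t)\,dW,\qquad Y(0)=0.\tag{5}$$

Here $W$ is a Wiener process for a filtration $(\mathcal F_t)$. The matrix $\sigma$ is measurable, is Lipschitz in $x$ uniformly in $t$, and satisfies $\operatorname{tr}(\sigma\sigma^\top)\le\sigma_*^2$. The process $A_i=\operatorname{tr}[Y_i,Y_i]$ is determined by the observations of player $i$, and $dA_i\le\sigma_*^2\,dt$.

We measure performance by

$$\bar\epsilon(t)=\frac1t\int_0^t\epsilon(X(s))\,ds,\qquad \hat\epsilon(t)=\frac2t\int_{t/2}^t\epsilon(X(s))\,ds,\qquad \bar X(t)=\frac1t\int_0^tX(s)\,ds.$$

## III. Dual averaging with a prescribed sensitivity

Let $h_i$ be a continuous $K_i$-strongly convex function on $\mathcal X_i$, and let $\eta_i(t)>0$ be a deterministic, Lipschitz, nonincreasing schedule. The dynamics of [1] are

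$$X_i(t)=\arg\max_{x_i\in\mathcal X_i}\{\langle\eta_i(t)Y_i(t),x_i\rangle-h_i(x_i)\}.\tag{SDA}$$

For schedules with $t\eta_i(t)\to\infty$, Theorem 2 of [1] states that

$$\mathbb E[\bar\epsilon(t)]\le\sum_i\left[\frac{\max h_i-\min h_i}{t\eta_i(t)}+\frac{\sigma_*^2}{2K_it}\int_0^t\eta_i(s)\,ds\right].\tag{6}$$

Its proof gives the same bound almost surely, with an additional term $\mathcal O(\delta(t))$. The right-hand side of (6) is at least of order $t^{-1/2}$. Our first result determines how much a better analysis of (SDA) can gain.

**Proposition 1.** *Let $\gamma\ge2$ and $\beta=\gamma/(2\gamma-1)$.*

*a) If (4) holds, each $h_i$ has a subgradient at $x_i^*$, and $\eta_i(t)=(1+t)^{-\beta}$, then (SDA) satisfies $\mathbb E[\bar\epsilon(t)]=\mathcal O(t^{-\beta})$.*

*b) Take one player with $\mathcal X=[0,2]$, $u(x)=-|x-1|^\gamma/\gamma$, $h(x)=x^2/2$ and $\sigma=1$. For every schedule, $\mathbb E[\bar\epsilon(t)]\ge200^{-\gamma}t^{-\beta}$ for all large $t$.*

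The proof is in Appendix A. The obstruction in (b) is that a large sensitivity amplifies the noise, while a small one pulls the action toward $\arg\min h$. To go faster, we move the center of regularization and let the observations select the sensitivity.

## IV. Learning under unknown stability

### A. Multiscale dual averaging

Divide time into epochs $I_k=[\tau_k,\tau_{k+1})$, $k\ge0$, where $\tau_k=2^k-1$. The length of $I_k$ is $T_k=2^k$. In epoch $k$, each player maintains the *levels* $j=0,\dots,k$, with parameters

$$\lambda_j=2^{-j/2},\qquad \eta_j=\frac1{\lambda_jT_k},\qquad \pi_j\propto\frac1{(j+1)^2}+\frac1{k+1}+\frac1{(k-j+1)^2}.\tag{7}$$

The sensitivities $\eta_j$ thus range from $T_k^{-1}$ to $T_k^{-1/2}$. The $\pi_j$ are normalized to sum to $1$, and the normalizing sum is less than $5$.

Let $c_i$ be the average of $X_i$ over the previous epoch, or any fixed point of $\mathcal X_i$ if $k=0$. Starting from $Y_{ij}(\tau_k)=0$ and $w_{ij}(\tau_k)=\pi_j$, player $i$ follows the Itô equations

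$$\begin{aligned}
dY_{ij}&=dY_i+\lambda_j(X_i-X_{ij})\,dA_i, &\qquad X_{ij}&=\Pi_i(c_i+\eta_jY_{ij}),\\
dw_{ij}&=\lambda_jw_{ij}\langle dY_i,X_{ij}-X_i\rangle, &\qquad X_i&=\frac{\sum_j\lambda_jw_{ij}X_{ij}}{\sum_j\lambda_jw_{ij}}.
\end{aligned}\tag{MDA}$$

The first line is Euclidean dual averaging centered at $c_i$, with a pull toward the action being played. The second line increases the weight of levels that outperform that action. A player needs only the time $t$, their own action set and their own signal. They need not know $m$, $\sigma_*$ or $N$.

**Proposition 2.** *The system (5), (MDA) has a unique strong solution, and each player's weights remain positive and sum to $1$. Moreover, whatever the opponents do, a player who follows (MDA) has, almost surely for all $t$,*

$$\max_{p\in\mathcal X_i}\int_0^t\langle dY_i,p-X_i\rangle\le6(1+\sigma_*^2)(1+D^2)\sqrt{t+1}.\tag{8}$$

Thus (MDA) is a no-regret policy. Summing (8) over players and taking expectations also recovers a finite-time $\mathcal O(t^{-1/2})$ bound on the mean gap.

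### B. Convergence analysis

**Theorem 1.** *Let $x^*$ be variationally stable with profile $m$, and let all players follow (MDA). There is a constant $C$, depending only on $N$ and $\sigma_*$, such that almost surely, for all sufficiently large $t$,*

$$\hat\epsilon(t)\le C\delta(t)r(t),\qquad \bar\epsilon(t)\le\frac Ct\int_{16}^t\delta(s)r(s)\,ds,\tag{9a}$$

$$\|\bar X(t)-x^*\|\le Cr(t),\tag{9b}$$

$$\|X(t)-x^*\|\le Cr(t)\log t\,\log\log t.\tag{9c}$$

*The bounds (9a) also hold in the mean for large $t$, and*

$$\mathbb E[\bar\epsilon(t)]=o(t^{-1/2}).\tag{10}$$

*If $m$ is constant, then almost surely*

$$\bar\epsilon(t)=\mathcal O(\log t/t),\qquad \|X(t)-x^*\|=\mathcal O\big(t^{-1/2}(\log\log t)^2\big).\tag{11}$$

Since $r(t)\to0$, (9a) gives $\bar\epsilon(t)=o(\delta(t))$. Hence both the almost sure rate and the mean rate of [1] are improved in every variationally stable game. The constant $C$ does not involve the dimension, the diameter or the Lipschitz constant of $v$. Applying Theorem 1 to Example 1 gives the following.

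**Corollary 1.** *If (4) holds with $\gamma>2$, then almost surely*

$$\bar\epsilon(t)=\mathcal O\Big(\big(\tfrac{\log\log t}{t}\big)^{\frac\gamma{2\gamma-2}}\Big),\qquad \|\bar X(t)-x^*\|=\mathcal O\Big(\big(\tfrac{\log\log t}{t}\big)^{\frac1{2\gamma-2}}\Big),\qquad \|X(t)-x^*\|=\widetilde{\mathcal O}\big(t^{-\frac1{2\gamma-2}}\big).$$

*The last two bounds also hold for $\gamma=2$.*

Theorem 1 is proved in Appendix B. The averaged bounds come from a recursion that contracts from one epoch to the next. For actual play, we use (VS) to show that no player's regret against $x^*$ can be very negative. The regret inequality can then be read as a lower bound on the weights, which prevents the most sensitive levels from dominating the action.

In extremely flat games, the right-hand side of (9c) need not vanish. A small change to the dynamics covers these games too, although our proof of (10) no longer applies.

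**Proposition 3.** *For $k\ge4$, let $k^\circ$ be the largest $j$ with $\lambda_j\ge\delta(T_k)$. Keep only the levels $j\le k^\circ$, and replace $k$ by $k^\circ$ in the formula for $\pi_j$. Then (9a)–(9c) remain valid, and $X(t)\to x^*$ almost surely in every variationally stable game.*

The rates also hold in discrete time. Suppose that at stage $n=0,1,\dots$ the players observe the components of $\hat v(n)$, where $\mathbb E[\hat v(n)\mid\mathcal F_n]=v(X(n))$ and $\|\hat v(n)\|\le H$. Assume that the payoffs are scaled so that $HD\le1/2$.

**Proposition 4.** *Run (MDA) as a recursion with increments $\Delta Y_i=\hat v_i(n)$ and $\Delta A_i=2\|\hat v_i(n)\|^2$, and set $X(t)=X(\lfloor t\rfloor)$. Then Theorem 1 holds with $\sigma_*=2H$.*

### C. Optimality

Let $\mathcal C$ be the class of one-player games on $[0,1]$ with a strictly concave payoff, a $25$-Lipschitz gradient and feedback $dY=v(X)\,dt+dW$. A *policy* is any rule that chooses $X(t)\in[0,1]$ as a progressively measurable function of the observed path and an independent random seed. It may be designed for a given profile.

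**Theorem 2.** *Fix a policy.*

*a) Let $m\colon(0,\infty)\to(0,1]$ be continuous and nondecreasing, with $m(\rho)\ge\rho^a$ for some $a>0$ and all small $\rho$. There is a game in $\mathcal C$ with profile $m$ in which, almost surely, each of the ratios*

$$\frac{\hat\epsilon(t)}{\delta(t)r(t)},\qquad\frac{\bar\epsilon(t)}{\delta(t)r(t)},\qquad\frac{|\bar X(t)-x^*|}{r(t)},\qquad\frac{|X(t)-x^*|}{r(t)}$$

*has upper limit at least $10^{-5}$. If $m$ is constant, the game can be chosen so that also $\limsup_{t\to\infty}t\bar\epsilon(t)/\log t>0$ almost surely.*

*b) For every positive function $\omega(t)\to0$, there is a game in $\mathcal C$ with $\limsup_{t\to\infty}\sqrt t\,\mathbb E[\bar\epsilon(t)]/\omega(t)>0$.*

The proof is in Appendix C. By part (a), knowing the growth exponent in advance would not improve the order of the almost sure rates for the gap or for average play. By part (b), no fixed faster rate can replace (10).

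## V. Conclusions and perspectives

One uncoupled no-regret policy attains the optimal almost sure rates for the equilibrium gap and for average play, simultaneously for all growth exponents $\gamma\ge2$. It needs neither monotonicity nor knowledge of the noise intensity.

We have not settled two questions. The first is whether uncoupled players can remove the logarithmic factors that separate our bounds on actual play from Theorem 2. The second is whether, for unknown $\gamma>2$, the iterated logarithm is needed in the mean as well as almost surely.

## Appendix A: Analysis of prescribed sensitivities

*Proof of Proposition 1:* a) Taking expectations in [1, Lemma 2] gives, for a constant $V_0$,

$$\mathbb E\int_0^t\epsilon(X)\,ds\le V_0+\sum_i\mathbb E\int_0^t[h_i(x_i^*)-h_i(X_i)]\,d(1/\eta_i)+\sum_i\frac{\sigma_*^2}{2K_i}\int_0^t\eta_i\,ds.$$

The subgradient assumption gives $\sum_i[h_i(x_i^*)-h_i(X_i)]\le L\|X-x^*\|$ for some $L$. Since $(1-\beta)\gamma/(\gamma-1)=\beta$, Young's inequality and (4) yield

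$$L(1+s)^{\beta-1}\|X-x^*\|\le\tfrac12\epsilon(X)+\mathcal O\big((1+s)^{-\beta}\big).$$

Absorbing the first term on the left and integrating proves the claim.

b) Put $d(s)=|X(s)-1|$ and $q=\mathbb E[\bar\epsilon(t)]^{1/\gamma}$. Here $\epsilon(X)=d^\gamma$ and $|v(X)|=d^{\gamma-1}$. By Jensen's inequality,

$$\int_0^t\mathbb E[d(s)]\,ds\le tq,\qquad\int_0^t\mathbb E[d(s)^{\gamma-1}]\,ds\le tq^{\gamma-1}.$$

Let $t$ be large enough that $z:=t^{(2\gamma-2)/(2\gamma-1)}\le t/4$. Suppose, for a contradiction, that $q\le t^{-1/(2\gamma-1)}/200$.

Set $\theta=1/\eta(t/2)$. For $s\in[t/2,t]$, we have $1-d(s)\le X(s)\le|Y(s)|/\theta$ and $\mathbb E|Y(s)|\le tq^{\gamma-1}+\sqrt t$. Averaging over these $s$ gives

$$\theta\le2\big(tq^{\gamma-1}+\sqrt t\big).$$

Now draw $s$ uniformly from $[0,t/4]$, independently of $W$. With probability at least $1-8q$, both $X(s)$ and $X(s+z)$ are interior, so $Y=X/\eta$ at both times. In that case,

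$$\Big|W(s+z)-W(s)-\frac1{\eta(s+z)}+\frac1{\eta(s)}\Big|\le\theta\,[d(s)+d(s+z)]+\int_s^{s+z}d(s')^{\gamma-1}ds'.$$

The left side is at least $\sqrt z/2$ with probability at least $1-1/\sqrt{2\pi}>0.6$. Hence the right side is at least $\sqrt z/2$ with probability at least $1/2$. Taking its expectation,

$$\frac{\sqrt z}4\le8q\theta+4zq^{\gamma-1}\le16tq^\gamma+16q\sqrt t+4zq^{\gamma-1}\le\frac{36}{200}\sqrt z,$$

which is a contradiction. ∎

## Appendix B: Analysis of the multiscale dynamics

We first check well-posedness. Use $(c_i,Y_{ij},\log w_{ij})$ as state variables on a given epoch. With $\Sigma_i$ the $i$-th diagonal block of $\sigma\sigma^\top$, the weight equation reads

$$d\log w_{ij}=\lambda_j\langle dY_i,X_{ij}-X_i\rangle-\tfrac12\lambda_j^2(X_{ij}-X_i)^\top\Sigma_i(X_{ij}-X_i)\,dt.\tag{12}$$

Projections and the logit map are Lipschitz, so $X_{ij}$ and $X_i$ are bounded Lipschitz functions of the state. All coefficients are therefore bounded and Lipschitz, and there is a unique strong solution, epoch by epoch [20, Section 5.2]. The formula for $X_i$ gives $\sum_jdw_{ij}=0$, so $\sum_jw_{ij}=1$.

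In what follows, values at the right endpoint of an epoch are left limits.

**Lemma 1.** *Let $p\in\mathcal X_i$ and $R_i(t)=\int_{\tau_k}^t\langle dY_i,p-X_i\rangle$. For every level $j$ and every $t\in[\tau_k,\tau_{k+1}]$,*

$$\lambda_jR_i(t)+\frac{\lambda_j^2T_k}2\|X_{ij}(t)-p\|^2\le\log\frac{w_{ij}(t)}{\pi_j}+\frac{\sigma_*^2}2+\frac{\lambda_j^2}2\Big[T_k\|c_i-p\|^2+\sigma_*^2\int_{\tau_k}^t\|X_i-p\|^2ds\Big].\tag{13}$$

*Proof:* We use the Euclidean case of the Fenchel coupling of [3], namely $F(y)=\frac12\|y-p\|^2-\frac12\|y-\Pi_iy\|^2$. It satisfies $F(y)\ge\frac12\|\Pi_iy-p\|^2$, with equality on $\mathcal X_i$. Its gradient $\Pi_iy-p$ is $1$-Lipschitz, so

$$F(y')\le F(y)+\langle y'-y,\Pi_iy-p\rangle+\tfrac12\|y'-y\|^2.\tag{14}$$

Apply (14) to the process $c_i+\eta_jY_{ij}$ along partitions of $[\tau_k,t]$ with vanishing mesh, and pass to the limit in probability. This gives

$$\tfrac12\|X_{ij}(t)-p\|^2\le\tfrac12\|c_i-p\|^2+\eta_j\int_{\tau_k}^t\langle dY_{ij},X_{ij}-p\rangle+\tfrac12\eta_j^2\sigma_*^2T_k.\tag{15}$$

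By continuity, (15) holds almost surely for all $t$ and $p$ at once. From (12) we also have

$$\lambda_j\int_{\tau_k}^t\langle dY_i,X_{ij}-X_i\rangle\le\log\frac{w_{ij}(t)}{\pi_j}+\frac{\lambda_j^2}2\int_{\tau_k}^t\|X_{ij}-X_i\|^2dA_i.\tag{16}$$

Using the equation for $Y_{ij}$ and then (16),

$$\lambda_j\int_{\tau_k}^t\langle dY_{ij},X_{ij}-p\rangle\le\log\frac{w_{ij}(t)}{\pi_j}-\lambda_jR_i(t)+\lambda_j^2\int_{\tau_k}^t\Big[\tfrac12\|X_i-X_{ij}\|^2+\langle X_i-X_{ij},X_{ij}-p\rangle\Big]dA_i.$$

The bracket equals $\frac12\|X_i-p\|^2-\frac12\|X_{ij}-p\|^2$, so it is at most $\frac12\|X_i-p\|^2$. Multiply (15) by $\lambda_j/\eta_j=\lambda_j^2T_k$ and substitute this estimate to obtain (13). ∎

*Proof of Proposition 2:* It remains to prove (8). Lemma 1 makes no use of the opponents' behavior. Apply it with $j=k$, for which $\lambda_k=T_k^{-1/2}$ and $\pi_k\ge1/5$. Since $w_{ik}\le1$,

$$R_i(t)\le\sqrt{T_k}\,\big[\log5+\tfrac12\sigma_*^2+\tfrac12(1+\sigma_*^2)D^2\big].$$

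Now sum over epochs, using $\sum_{l\le k}\sqrt{T_l}\le3.5\sqrt{t+1}$ for $t\in I_k$. ∎

From now on, we take $p=x_i^*$ in $R_i$ and put $\kappa=1+\sigma_*^2$. Define

$$G_k=\int_{I_k}\epsilon(X)\,ds,\qquad S_k=\int_{I_k}\|X-x^*\|^2ds,\qquad M_k(t)=\int_{\tau_k}^t\langle dZ,x^*-X\rangle.$$

By (5),

$$\sum_iR_i(t)=\int_{\tau_k}^t\epsilon(X)\,ds+M_k(t).\tag{17}$$

The noise will enter only through the nonnegative variables

$$\xi_{k,j}=\sup_{t\in I_k}\Big\{-\lambda_jM_k(t)-\tfrac12\lambda_j^2\sigma_*^2\int_{\tau_k}^t\|X-x^*\|^2ds\Big\}.$$

Since $d[M_k]\le\sigma_*^2\|X-x^*\|^2dt$, the exponential of the expression in braces is a supermartingale starting at $1$. The maximal inequality gives

$$\mathbb P(\xi_{k,j}>z\mid\mathcal F_{\tau_k})\le e^{-z}\qquad(z\ge0).\tag{18}$$

**Lemma 2.** *Let $k\ge1$ and $\rho>0$. If a level $j\le k$ satisfies $\lambda_j\le m(\rho)/(4\kappa)$, then*

$$G_k\le\frac13G_{k-1}+\frac43\left[\frac{N\log(1/\pi_j)+N\sigma_*^2/2+\xi_{k,j}}{\lambda_j}+\kappa\lambda_jT_k\rho^2\right].\tag{19}$$

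*Proof:* Jensen's inequality gives the first bound below. The second follows from (1), by separating the times at which $\|X-x^*\|\le\rho$ from the others:

$$T_k\|c-x^*\|^2\le2S_{k-1},\qquad S_l\le T_l\rho^2+G_l/m(\rho)\quad(l\ge0).\tag{20}$$

Sum (13) over players at $t=\tau_{k+1}$. Using $w_{ij}\le1$, (17) and the definition of $\xi_{k,j}$, we obtain

$$\lambda_jG_k\le N\log(1/\pi_j)+N\sigma_*^2/2+\xi_{k,j}+\lambda_j^2(\sigma_*^2S_k+S_{k-1}).$$

By (20) and the assumption on $\lambda_j$,

$$\lambda_j(\sigma_*^2S_k+S_{k-1})\le\kappa\lambda_jT_k\rho^2+\tfrac14(G_k+G_{k-1}).$$

Rearranging gives (19). ∎

*Proof of Theorem 1:* The letter $C$ denotes constants that depend only on $N$ and $\sigma_*$. For $k\ge4$, write $\ell_k=\log\log T_k$, $r_k=r(T_k)$ and $m_k=m(r_k)$. By (2),

$$\Gamma_k:=T_k\delta(T_k)r_k=r_k\sqrt{T_k\ell_k}=T_km_kr_k^2=\ell_k/m_k.\tag{21}$$

The last expression shows that $\Gamma_k$ is at least $1$ and increases to infinity.

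**Step 1: the gap.** Let $j_k$ be the smallest integer with $\lambda_{j_k}\le m_k/(4\kappa)$. Then $\lambda_{j_k}\ge m_k/(4\sqrt2\kappa)$. Since $m_k/\delta(T_k)=1/r_k\to\infty$, for large $k$ we have $\lambda_{j_k}\ge\delta(T_k)\ge T_k^{-1/2}$. So $j_k$ is one of the available levels.

By (18) and the Borel–Cantelli lemma, almost surely $\xi_{k,j_k}\le2\log k$ for all large $k$. Also, $\log(1/\pi_j)\le\log(5k+5)\le C\ell_k$ for every level $j$. Lemma 2 with $\rho=r_k$, together with (21), now gives $G_k\le\frac13G_{k-1}+C\Gamma_k$. Because $\Gamma_k$ increases,

$$G_k/\Gamma_k\le\tfrac13G_{k-1}/\Gamma_{k-1}+C.$$

Hence, almost surely for all large $k$,

$$G_k\le C\Gamma_k,\qquad S_k+T_k\|c-x^*\|^2\le CT_kr_k^2.\tag{22}$$

The second bound follows from the first by (20) and (21).

The interval $[t/2,t]$ meets at most three epochs, all of length comparable to $t$. This proves the first part of (9a). For the second, sum (22) over epochs and use $\Gamma_k\le2\int_{I_{k-1}}\delta(s)r(s)\,ds$ for $k\ge6$. The initial epochs are absorbed because $\Gamma_k\to\infty$. Since $\mathbb E[\xi_{k,j}]\le1$, the same recursion holds for $\mathbb E[G_k]$, which gives (9a) in the mean.

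**Step 2: average play.** By Cauchy–Schwarz and (22), for large $k$,

$$\int_{I_k}\|X-x^*\|\,ds\le\sqrt{T_kS_k}\le CT_kr_k.$$

The sequence $T_kr_k=\sqrt{T_k\ell_k}/m_k$ grows by a factor of at least $\sqrt2$ at each step. Summing over epochs proves (9b).

**Step 3: actual play.** Fix a sample path and a large $k$ for which the bounds of Step 1 hold, and let $t\in I_k$. Lemma 1 at level $j_k$ and (22) give $R_i(t)\le C\Gamma_k$ for every player. On the other hand, (VS) and (17) give

$$\sum_iR_i(t)\ge M_k(t)\ge-\xi_{k,j_k}/\lambda_{j_k}-\tfrac12\lambda_{j_k}\sigma_*^2S_k\ge-C\Gamma_k.$$

Subtracting the upper bounds for the other players, we find $R_i(t)\ge-C\Gamma_k$ for each $i$. We insert this into Lemma 1 at an *arbitrary* level $j$:

$$0\le\frac{\lambda_j^2T_k}2\|X_{ij}(t)-x_i^*\|^2\le\log\frac{w_{ij}(t)}{\pi_j}+C\big(1+\lambda_j\Gamma_k+\lambda_j^2T_kr_k^2\big).\tag{23}$$

Since $T_kr_k^2\le\Gamma_k^2$, the last term is at most $C(1+\lambda_j\Gamma_k)^2$. Using $w_{ij}\le1$, we deduce that

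$$\lambda_j\|X_{ij}(t)-x_i^*\|\le CT_k^{-1/2}\big(\sqrt{\ell_k}+\lambda_j\Gamma_k\big).$$

Put $\Lambda_i=\sum_j\lambda_jw_{ij}(t)$. The formula for $X_i$ then yields

$$\|X_i(t)-x_i^*\|\le CT_k^{-1/2}\big(\sqrt{\ell_k}/\Lambda_i+\Gamma_k\big).\tag{24}$$

It remains to bound $\Lambda_i$ from below. Let $j'$ be the smallest integer with $\lambda_{j'}\le1/\Gamma_k$.

If $j'$ exceeds the top level, every available $\lambda_j$ exceeds $1/\Gamma_k$, so $\Lambda_i\ge1/\Gamma_k$. Then (24) is at most $C\ell_kr_k$.

Otherwise, (23) at level $j'$ forces $w_{ij'}(t)\ge\pi_{j'}/C$. Since $\lambda_{j'}\ge1/(\sqrt2\,\Gamma_k)$, we get $\Lambda_i\ge\pi_{j'}/(C\Gamma_k)$. Hence, by (21) and (24),

$$\|X_i(t)-x_i^*\|\le C\ell_kr_k/\pi_{j'}\le C\ell_kr_k\min\{k+1,(j'+1)^2\}.\tag{25}$$

In both cases (9c) follows.

**Step 4: the mean bound (10).** Fix an integer $a\ge1$, and set $\rho=2^{-a/2}$ and $j=k-a$. Then $\lambda_j=1/(\rho\sqrt{T_k})$ and $\pi_j\ge1/(5(a+1)^2)$. Lemma 2 applies for large $k$ and gives

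$$\mathbb E[G_k]\le\tfrac13\mathbb E[G_{k-1}]+C2^{-a/2}\log(a+2)\sqrt{T_k}.$$

Thus $\limsup_k\mathbb E[G_k]/\sqrt{T_k}\le C2^{-a/2}\log(a+2)$. Letting $a\to\infty$ shows that $\mathbb E[G_k]=o(\sqrt{T_k})$. Summing over epochs proves (10).

**Step 5: constant profiles.** Fix $j$ with $\lambda_j\le m/(4\kappa)$, and let $\rho\to0$ in Lemma 2. Since $\pi_j\ge1/(5(j+1)^2)$, for $k\ge j$ we have

$$G_k\le\tfrac13G_{k-1}+C'(1+\xi_{k,j}),$$

where $C'$ may also depend on $m$. By (18), $\mathbb E[e^{\xi_{k,j}/2}\mid\mathcal F_{\tau_k}]\le2$. So the sum of the first $n$ of these variables exceeds $2n$ with probability at most $(2/e)^n$. The Borel–Cantelli lemma gives $\sum_{l\le k}G_l=\mathcal O(k)$ almost surely, which is the first part of (11).

For the second part, $\Gamma_k=\ell_k/m$, so $j'=\mathcal O(\log\ell_k)$ in Step 3. Then (25) is $\mathcal O(T_k^{-1/2}\ell_k^{3/2}\log^2\ell_k)$, which suffices. ∎

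*Proof of Proposition 3:* Step 1 showed that $\lambda_{j_k}\ge\delta(T_k)$ for large $k$, so $j_k\le k^\circ\le k$. Steps 1–3 therefore apply unchanged. Every remaining level satisfies

$$\lambda_j^2T_k\ge2^{k^\circ-j}\ell_k,\qquad\log(1/\pi_j)\le\log5+2\log(k^\circ-j+1),\qquad\frac{\Gamma_k}{\lambda_jT_k}\le r_k.$$

Dividing (23) by $\lambda_j^2T_k$ gives $\|X_{ij}(t)-x_i^*\|^2\le C(1/\ell_k+r_k+r_k^2)$, uniformly in $j$ and $t\in I_k$. This tends to $0$, and $X_i$ is a convex combination of the $X_{ij}$. ∎

*Proof of Proposition 4:* Each weight is multiplied by $1+z$, where $z=\lambda_j\langle\hat v_i,X_{ij}-X_i\rangle$ and $|z|\le1/2$. So the weights stay positive, and they still sum to $1$. The inequality $\log(1+z)\ge z-z^2$ gives (16).

Next, $\|\Delta Y_{ij}\|\le H+2H^2D\le\sigma_*$, so summing (14) over stages gives (15). Also $\Delta A_i\le\sigma_*^2$. Hence Lemma 1 holds at integer times.

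Finally, $|\langle\hat v,x^*-X\rangle|\le H\|X-x^*\|$, so Hoeffding's lemma gives (18) with the supremum taken over the integer times of $[\tau_k,\tau_{k+1}]$. The rest of the proof of Theorem 1 is unchanged. ∎

## Appendix C: Lower bounds

We construct a family of games that hides one bit of information at each spatial scale. Let $\rho_k=5^{-k}$, and let $(g_k)_{k\ge0}$ be strictly decreasing with $0<g_k\le5\rho_k$.

Given bits $b=(b_0,b_1,\dots)$, put $J_0=[0,1]$. Let $J_{k+1}$ be the second closed fifth of $J_k$ if $b_k=0$, and the fourth if $b_k=1$. Let $x^*$ be the common point of these intervals. Set $v_b=g_k$ at the left endpoint of $J_k$, $v_b=-g_k$ at its right endpoint and $v_b(x^*)=0$, and interpolate linearly.

The function $v_b$ is strictly decreasing, and its slopes on $J_k\setminus J_{k+1}$ are at most $5g_k/\rho_k\le25$ in absolute value. It therefore defines a game in $\mathcal C$. We use three further properties.

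1. On $J_k\setminus J_{k+1}$, we have $|v_b(x)|\ge g_{k+1}$ and $|x-x^*|\le\rho_k$.
2. Flipping $b_k$ changes $v_b$ only on $J_k$, and by at most $2g_k$.
3. If the midpoint of $J_k$ lies weakly between $x$ and $x^*$, then $|x-x^*|\ge\rho_k/10$ and $|v_b(x)|\ge g_k/6$. Hence $\epsilon(x)\ge g_k\rho_k/60$.

Draw the bits independently and uniformly, and let $\mathbb P$ be the joint law of the bits, the seed and the observations. Given increasing times $t_k$, let $\mathcal H_k$ be generated by $b_0,\dots,b_{k-1}$, the seed and the path of $Y$ on $[0,t_k]$.

**Lemma 3.** *Let $\hat b_k$ be an $\mathcal H_k$-measurable guess of $b_k$, and let $E_k=\{\hat b_k\ne b_k\}$. Then, for every $A\in\mathcal H_k$,*

$$\mathbb P(A\cap E_k)\ge\tfrac14e^{-4g_k^2t_k}\,\mathbb P(A)^2.\tag{26}$$

*Proof:* Let $\mathbb P'$ be the joint law when the bits are drawn as before, but the observations come from the game with $b_k$ flipped. By symmetry, $\mathbb P(A\setminus E_k)=\mathbb P'(A\cap E_k)$.

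By Girsanov's theorem [20, Section 3.5], the density of $\mathbb P'$ with respect to $\mathbb P$ up to time $t_k$ is

$$L=\exp\Big(\int_0^{t_k}\Delta\,dW-\frac12\int_0^{t_k}\Delta^2ds\Big),$$

where $\Delta$ is the difference of the two drifts. Property 2 gives $|\Delta|\le2g_k$, so $\mathbb E[L^2]\le e^{4g_k^2t_k}$. By Cauchy–Schwarz,

$$\mathbb P(A)=\mathbb P(A\cap E_k)+\mathbb P'(A\cap E_k)\le2e^{2g_k^2t_k}\,\mathbb P(A\cap E_k)^{1/2}.\qquad∎$$

*Proof of Theorem 2:* We apply Lemma 3 separately to three guesses, each of which names a side of the midpoint of $J_k$. They are the side containing $X(t_k)$, the side containing $\bar X(t_k)$, and the side on which $X$ spends most of $[t_k/2,t_k]$. Ties are broken to the left. By Property 3, an error implies, respectively,

$$|X(t_k)-x^*|\ge\frac{\rho_k}{10},\qquad|\bar X(t_k)-x^*|\ge\frac{\rho_k}{10},\qquad\int_{t_k/2}^{t_k}\epsilon(X)\,ds\ge\frac{t_kg_k\rho_k}{240}.\tag{27}$$

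a) Take $g_k=5\rho_km(5\rho_k)$. Then $g_{k+1}=\rho_km(\rho_k)$, so Property 1 shows that every game of the family has profile $m$.

Set $t_k=\log k/(4g_k^2)$ for $k\ge2$. Fix $n\ge2$ and let $A_k=\bigcap_{n\le l<k}E_l^c$, which belongs to $\mathcal H_k$. The events $A_k\cap E_k$ are disjoint, so (26) gives

$$\sum_{k\ge n}\frac{\mathbb P(A_k)^2}{4k}\le1.$$

Since $\mathbb P(A_k)$ is nonincreasing, it must tend to $0$. As $n$ is arbitrary, each of the three guesses errs infinitely often, almost surely.

The assumption on $m$ gives $\log t_k=\Theta(k)$, so $\delta(t_k)\sim2g_k$. For large $k$ we therefore have $\delta(t_k)\le3g_k$ and, by (3), $r(t_k)\le15\rho_k$. By (27), all four ratios in the theorem have upper limit at least $1/10800$, almost surely under $\mathbb P$.

Now suppose that $m$ is constant. Use the third guess at the times $t_k=1/(4g_k^2)$. By (26),

$$\liminf_{k\to\infty}\mathbb P(A\cap E_k)\ge\frac{\mathbb P(A)^2}{4e}$$

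for every $A\in\bigcup_k\mathcal H_k$. By approximation, this extends to the $\sigma$-field generated by these events. Take for $A$ the event that $n^{-1}\sum_{k<n}\mathbf 1_{E_k}\to0$. By dominated convergence, the Cesàro means of $\mathbb P(A\cap E_k)$ tend to $0$, so $\mathbb P(A)=0$. Thus the errors have positive upper density, almost surely.

Here $t_{k+1}=25t_k$, so the windows in (27) are disjoint. Each error contributes at least $1/(4800m)$ to the cumulative gap. Since $\log t_k=\Theta(k)$, we obtain $\limsup_{t\to\infty}t\bar\epsilon(t)/\log t>0$.

By Fubini's theorem, for almost every fixed $b$, all these conclusions hold almost surely in the game $v_b$.

b) Choose $g_k$ decreasing so fast that the times $t_k=1/(4g_k^2)$ satisfy $\omega(t_k)\le\rho_k$, and use the third guess. By (26), $\mathbb P(E_k)\ge1/(4e)$. The reverse Fatou lemma then provides a sequence $b$ with $\limsup_k\mathbb P(E_k\mid b)>0$. In that game, (27) gives

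$$\sqrt{t_k}\;\mathbb E[\bar\epsilon(t_k)\mid b]\ge\frac{\rho_k}{480}\,\mathbb P(E_k\mid b)\ge\frac{\omega(t_k)}{480}\,\mathbb P(E_k\mid b),$$

which proves the claim. ∎
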